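\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title[Minimax estimation of conditional inequality measures]{Minimax estimation of conditional inequality curves and measures without smoothness or tail conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the paper conditional quantile inequality curves and indices are studied in the linear quantile regression model with nondecreasing coefficient functions. The theorem of Jokiel-Rokita, Pi\k{a}tek and Topolnicki states that their plug-in estimators converge in probability once the extreme quantile orders are trimmed. We replace it by finite-sample bounds for the whole curves and the untrimmed indices, valid uniformly over the model. A banded isotonic regression of the coefficients is introduced, which estimates the indices at every positive covariate value $x$, also outside the range of the data, with risk of order $\min\{1,\kappa(x)/\sqrt n\}$. Here $\kappa(x)$ is the ratio of the largest to the smallest coordinate of $x$. In the logarithmic model this order is minimax in both $n$ and $x$. Ordinary isotonic regression is shown to be strongly consistent when the transformed response is integrable and to fail otherwise, so the earlier theorem needs an additional assumption. Finally, the untrimmed indices based on ordinary quantile regression are proved to be asymptotically normal, however heavy the tails of the response.
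\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Income inequality changes with characteristics such as age or work experience, and an estimate of this change is useful only if its error is known. Indices built from quantiles are attractive here because they exist for arbitrarily heavy-tailed distributions. One would like the guarantees for their estimators to be equally free of tail conditions. In this paper, we obtain such guarantees.

Let $Q$ be the quantile function of a positive random variable. The inequality curves $qZ$ and $qD$ (see \cite{PS} and \cite{JP}) are given, for $p\in(0,1)$, by
\begin{equation}\label{e:curves}
qZ(p;Q)=1-\frac{Q(\frac p2)}{Q(\frac{1+p}2)},\qquad
qD(p;Q)=1-\frac{Q(\frac p2)}{Q(1-\frac p2)},
\end{equation}
and the corresponding indices are
\[
qZI(Q)=\int_0^1qZ(p;Q)\,dp,\qquad qDI(Q)=\int_0^1qD(p;Q)\,dp .
\]
Jokiel-Rokita, Pi\k{a}tek and Topolnicki \cite{JPT} introduced their conditional versions, in which $Q$ is the quantile function $Q_x$ of the response given the covariate value $x$. They estimate $Q_x$ by quantile regression on a grid of orders, optionally followed by isotonic regression of each coefficient. Their Theorem~3.1 states convergence in probability of the coefficients, quantiles and curves on compact subintervals of $(0,1)$, and of trimmed integrals of the curves. It gives no rate and does not cover the indices themselves.

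More is known without covariates. Strong consistency and limit laws for the curves and indices are given in \cite{JP}, and parametric estimators based on grouped data are treated in \cite{JP26}. With covariates, Angrist et al.\ \cite{ACF} proved a Gaussian limit for the quantile regression process on compact subintervals of $(0,1)$, assuming a bounded and uniformly continuous conditional density. Chernozhukov et al.\ \cite{CFG} transferred such limits to rearranged quantile curves and their functionals, for continuously differentiable quantile functions. Over the whole interval $(0,1)$, even the one-sample quantile process converges in $L^1$ only under a tail condition \cite{BK}. The closest result that requires no density is due to Duchi \cite{Duchi}, who builds on \cite{GCC}. It bounds the coverage error of a regression quantile after averaging over the covariates with linear weights. Such averages do not directly control the error at a given $x$, which is what a conditional index requires.

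Our bounds rest on two deterministic inequalities. The first (Lemma~\ref{l:depth}) passes from the weighted averages to every point inside the convex hull of the covariate support. The second (Lemma~\ref{l:extra}) shows that an estimator with nondecreasing coefficients which is accurate at finitely many suitable points is accurate in the whole positive orthant.

Section~\ref{sec:est} describes the model and the estimators. The theorems are stated in Section~\ref{sec:prop}, and Section~\ref{sec:concl} lists some open problems. All proofs are collected in the Appendix.

\section{Estimation of conditional inequality curves and measures}\label{sec:est}

We include the intercept in the covariate vector $\X=(X_0,X_1,\ldots,X_d)^\top$, so that $X_0=1$, and take $d\ge1$. Let $\mathcal X\subset\{1\}\times[0,\infty)^d$ satisfy $P(\X\in\mathcal X)=1$. This set may be larger than the support of $\X$.

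The model is that of \cite{JPT}. For each $x\in\mathcal X$, the distribution function $F_x$ of the response $Y$ given $\X=x$ is continuous, vanishes at $0$ and is strictly increasing on $(0,\infty)$. For a known continuous and strictly increasing $\psi\colon(0,\infty)\to\R$, the conditional quantile function of $Z=\psi(Y)$ is
\begin{equation}\label{e:model}
q_x(p)=x^\top\beta(p),\qquad p\in(0,1),
\end{equation}
where $\beta_0,\ldots,\beta_d$ are continuous and nondecreasing. Thus $Q_x=\psi^{-1}\circ q_x$.

We use the notation \eqref{e:model} for all nonnegative vectors $x$, and put $q_x(p)=-\infty$ for $p\le0$ and $q_x(p)=\infty$ for $p\ge1$. The function $\psi^{-1}$ is taken to be $0$ below the range of $\psi$ and $\infty$ above it. Inequalities between vectors are coordinatewise.

The observations are $(\X_k,Y_k)$, $k=1,\ldots,n$, with $Z_k=\psi(Y_k)$, and $\Pn$ denotes the sample average. For $m\ge2$ let $p_j=j/m$. Each estimator of $\beta$ is first defined at $p_1,\ldots,p_{m-1}$. It is then interpolated linearly and extended by constants to $(0,p_1)$ and $(p_{m-1},1)$.

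The first two estimators come from \cite{JPT}. The ordinary quantile regression (OQR) estimator $\hat\beta(p_j)$ is any measurably chosen minimiser of
\[
b\mapsto\Pn\,\rho_{p_j}(Z-\X^\top b),\qquad \rho_p(z)=z[p-\ind(z<0)]
\]
(see \cite{KB} and \cite{BaK}). The IOQR estimator $\tilde\beta$ is obtained by applying least squares isotonic regression with equal weights to $\hat\beta_i(p_1),\ldots,\hat\beta_i(p_{m-1})$, separately for each $i$.

Isotonic regression can carry a large error from an extreme order to the middle of the grid (Theorem~\ref{t:fail}). To prevent this, we keep the fit in a horizontal band around the OQR estimate. Let $\mathcal D$ be the interior, relative to $\{1\}\times\R^d$, of the convex hull of the support of $\X$. Fix linearly independent points $a_0,\ldots,a_d\in\mathcal D$. For $d=1$, this means choosing two distinct values inside the range of the covariate.

\begin{definition}\label{d:biqr}
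For an integer $k\ge0$, let $\mathcal B_k$ be the set of sequences $b_1\le\cdots\le b_{m-1}$ in $\R^{d+1}$ such that, for $l=0,\ldots,d$,
\[
a_l^\top b_j\ge a_l^\top\hat\beta(p_{j-k})\ \text{ if } j-k\ge1,\qquad
a_l^\top b_j\le a_l^\top\hat\beta(p_{j+k})\ \text{ if } j+k\le m-1 .
\]
Let $\hat k$ be the smallest $k$ with $\mathcal B_k\neq\emptyset$. The \textbf{banded isotonic (BIQR) estimator} $(\check\beta(p_j))_j$ is the minimiser of $\sum_j\|b_j-\hat\beta(p_j)\|^2$ over $\mathcal B_{\hat k}$.
\end{definition}

The sets $\mathcal B_k$ are polyhedra and $\mathcal B_{m-1}\ne\emptyset$. Hence $\check\beta$ is well defined, and is found from at most $m$ linear feasibility problems and one quadratic programme. If $\hat\beta$ is already nondecreasing, then $\check\beta=\hat\beta$. Minimising over $\mathcal B_{m-1}$ instead gives $\tilde\beta$. Linear constraints were used to prevent quantile crossing in \cite{KN} and \cite{BRW}, where they are imposed in the minimisation of the quantile loss.

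The plug-in estimators of $Q_x$ are $\hat Q_x=\psi^{-1}(x^\top\hat\beta)$, and likewise $\tilde Q_x$ and $\check Q_x$. When they are inserted in \eqref{e:curves}, a ratio $y/y'$ with $y,y'\in[0,\infty]$ is read as
\[
r(y,y')=y/y'\ \text{ if } y<y',\qquad r(y,y')=1\ \text{ otherwise}.
\]
This keeps the estimated curves in $[0,1]$ when estimated quantiles cross.

\begin{remark}
In \cite{JPT} the curves are completed near $0$ and $1$ by interpolation to their limiting values. Any such completion with values in $[0,1]$ changes the integrals below by $O(1/m)$.
\end{remark}

\section{Properties of the estimators}\label{sec:prop}

Throughout, we assume the model of Section~\ref{sec:est} and the following conditions.
\begin{enumerate}[label=(B\arabic*)]
\item The observations are independent copies of $(\X,Y)$.
\item $\E\|\X\|<\infty$, and $P(v^\top\X=0)<1$ for every $v\ne0$.
\end{enumerate}
They follow from (A1) and (A3) of \cite{JPT}, where (A3) requires integrability of $\X$ and a unique solution of the population estimating equation. Assumption (A2), the existence of a conditional density, is not needed. By (B2), $\gamma=\min_{\|v\|=1}\E|v^\top\X|>0$ and
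\[
\E\X\in\mathcal D\subset\mathcal O:=\{1\}\times(0,\infty)^d .
\]

The position of $x$ enters the bounds through
\[
e(x)=\inf_{v\ne0,\ v^\top x\ge0}\frac{\E(v^\top\X)^+}{\E|v^\top\X|},
\qquad
\kappa(x)=\frac{\max_{0\le i\le d}x_i}{\min_{0\le i\le d}x_i}.
\]
The number $e(x)$ is the expectile depth of $x$ (see \cite{CO} and \cite{DP}). It is positive on $\mathcal D$ and equals $1/2$ at $\E\X$. Let $A$ be the matrix with columns $a_0,\ldots,a_d$, and let $c_A=\|A\|_\infty\|A^{-1}\|_\infty$, where $\|\cdot\|_\infty$ is the largest absolute row sum. The sample enters only through
\[
\Delta_n=\sup_{b\in\R^{d+1},\ v\ne0,\ p\in[0,1]}
\frac{\bigl|(\Pn-\E)\{v^\top\X\,[\ind(Z\le\X^\top b)-p]\}\bigr|}{\E|v^\top\X|}.
\]

\begin{definition}
A function $b\colon(0,1)\to\R^{d+1}$ is \textbf{$\eps$-accurate at $x$} if
\[
q_x(p-\eps)\le x^\top b(p)\le q_x(p+\eps)\qquad\text{for all }p\in(0,1).
\]
\end{definition}

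For $x\in\mathcal X$ and $b=\hat\beta$, this says that $\sup_{0<p<1}|F_x(\hat Q_x(p))-p|\le\eps$. All results below are stated for $qZ$ and $qZI$ and hold equally for $qD$ and $qDI$. To treat both curves at once, we write $s=p/2$, and $t=(1+p)/2$ for $qZ$ or $t=1-p/2$ for $qD$.

\begin{theorem}\label{t:main}
For all $n\ge1$ and $m\ge2$ we have:
\begin{enumerate}[label=(\roman*)]
\item $\hat\beta$ is $\hat\eps(x)$-accurate at every $x\in\mathcal D$, where
\[
\hat\eps(x)=\frac{2\Delta_n}{e(x)}+\frac1m ;
\]
\item $\check\beta$ is $\check\eps(x)$-accurate at every $x\in\mathcal O$, where
\[
\check\eps(x)=14\,c_A\,\kappa(x)\max_{0\le l\le d}\hat\eps(a_l);
\]
\item for every $x\in\mathcal X\cap\mathcal O$,
\[
|qZI(\check Q_x)-qZI(Q_x)|\le\int_0^1|qZ(p;\check Q_x)-qZ(p;Q_x)|\,dp\le12\,\check\eps(x),
\]
and for $x\in\mathcal X\cap\mathcal D$ the same holds with $\hat Q_x$ and $\hat\eps(x)$;
\item $\Delta_n\to0$ almost surely as $n\to\infty$. If $\E\|\X\|^2<\infty$, then, with an absolute constant $C_0$,
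\[
\E\Delta_n\le\frac{C_0\,\varrho\,(d+1)}{\sqrt n},\qquad
\varrho=\sup_{v\ne0}\frac{[\E(v^\top\X)^2]^{1/2}}{\E|v^\top\X|}.
\]
If $\sup_{v\neq0}|v^\top\X|/\E|v^\top\X|\le B$ almost surely, then also
$P(\Delta_n>\E\Delta_n+B\sqrt{2z/n})\le\exp(-z)$ for all $z>0$.
\end{enumerate}
\end{theorem}

None of the constants depends on $\beta$ or $\psi$. The next theorem shows that the resulting risk bound cannot be improved in $n$ or in $x$. The suprema run over all $\beta$ allowed by the model, with the law of $\X$ fixed.

\begin{theorem}\label{t:minimax}
Let $\E\|\X\|^2<\infty$.
\begin{enumerate}[label=(\roman*)]
\item There is $C<\infty$, depending only on $A$ and the law of $\X$, such that for all $\psi$, $n$, $m\ge\sqrt n$ and $x\in\mathcal X\cap\mathcal O$,
\[
\sup_\beta\E|qZI(\check Q_x)-qZI(Q_x)|\le C\min\Bigl\{1,\frac{\kappa(x)}{\sqrt n}\Bigr\}.
\]
\item Let $\psi=\log$, $\mathcal X=\mathcal O$ and $\E(X_i/X_j)^2<\infty$ for all $i,j$. There is $c>0$, depending only on the law of $\X$, such that for all $n$, all $x\in\mathcal O$ and every estimator $T$,
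\[
\sup_\beta\E|T-qZI(Q_x)|\ge c\min\Bigl\{1,\frac{\kappa(x)}{\sqrt n}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

We next strengthen the conclusions of \cite[Theorem 3.1]{JPT} to almost sure convergence and remove the trimming. No relation between $m$ and $n$ is required.

\begin{theorem}\label{t:as}
Let $\beta^*$ be $\hat\beta$, or $\check\beta$, or, if $\E|Z|<\infty$, $\tilde\beta$. Let $Q_x^*$ be the corresponding plug-in estimator. With probability one, as $\min(m,n)\to\infty$:
\begin{enumerate}[label=(\roman*)]
\item $\beta^*\to\beta$, $Q^*_x\to Q_x$ and $qZ(\cdot;Q_x^*)\to qZ(\cdot;Q_x)$ uniformly on compact subintervals of $(0,1)$, for all $x\in\mathcal X$;
\item $qZI(Q_x^*)\to qZI(Q_x)$ for all $x\in\mathcal X$;
\item $\sup_{0<p<1}|qZ(p;Q_x^*)-qZ(p;Q_x)|\to0$, for all $x\in\mathcal X$ in the case of $\check\beta$ and $\tilde\beta$, and for all $x\in\mathcal X\cap\mathcal D$ in the case of $\hat\beta$.
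\end{enumerate}
\end{theorem}

The condition $\E|Z|<\infty$ for IOQR does not appear in \cite{JPT}. It cannot be weakened.

\begin{theorem}\label{t:fail}
Let $d=1$, $\psi(y)=y$, $P(X_1=0)=P(X_1=1)=1/2$ and $m=n$. Let $Y$ be independent of $X_1$, with a positive density on $(0,\infty)$, so that $\beta_1\equiv0$.
\begin{enumerate}[label=(\roman*)]
\item If $\E Y=\infty$, then $\liminf_n\sup_p\tilde\beta_1(p)=-\infty$ almost surely.
\item If $P(Y>y)=(1+y)^{-\alpha}$ with $0<\alpha<1$, then for some $c>0$
\[
\liminf_{n\to\infty}P\Bigl(\sup_p\tilde\beta_1(p)\le-c\,n^{1/\alpha-1}\Bigr)>0 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
This example satisfies all the assumptions of \cite[Theorem 3.1]{JPT}, so part (ii) of that theorem, the consistency of $\tilde\beta$, does not hold as stated. Its proof bounds the error of $\tilde\beta$ by the largest error of $\hat\beta$ over the whole grid, and then treats the grid as a subset of a fixed interval $[\eta,1-\eta]$.
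\end{remark}

For the limit law we need some local regularity, but still no condition on the tails of $Y$. Being monotone, $\beta$ is differentiable almost everywhere.
\begin{enumerate}[label=(B\arabic*),start=3]
\item $\E\|\X\|^2<\infty$, and $\E[\|\X\|^2/\X^\top\beta'(p)]<\infty$ for almost all $p$.
\end{enumerate}
The second part follows from the first if $\beta_0'>0$ almost everywhere. Put
\[
J(p)=\E\frac{\X\X^\top}{\X^\top\beta'(p)},\qquad
h_x(p)=\frac{Q_x'(p)}{Q_x(p)}\,\frac{J(p)^{-1}x}{x^\top\beta'(p)},
\]
so that $h_x=J^{-1}x$ when $\psi=\log$. For bounded measurable $w\colon(0,1)\to\R^{d+1}$ let
\[
(\mathcal L_xw)(p)=\frac{Q_x(s)}{Q_x(t)}\bigl[h_x(t)^\top w(t)-h_x(s)^\top w(s)\bigr].
\]
Let $W$ be a continuous centred Gaussian process with covariance $(p\wedge p'-pp')\,\E\X\X^\top$.

\begin{theorem}\label{t:clt}
Assume (B3) and $m/\sqrt n\to\infty$. Let $x\in\mathcal X\cap\mathcal D$, and let $Q_x$ be absolutely continuous on compact subintervals of $(0,1)$. Then
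\[
\sqrt n\,[qZ(\cdot;\hat Q_x)-qZ(\cdot;Q_x)]\xrightarrow{d}\mathcal L_xW\qquad\text{in }L^1(0,1).
\]
In particular, $\sqrt n\,[qZI(\hat Q_x)-qZI(Q_x)]$ converges in distribution to the centred normal variable $\int_0^1(\mathcal L_xW)(p)\,dp$.
\end{theorem}

\begin{remark}
In the flattened logistic model simulated in \cite{JPT}, $\psi=\log$, the covariate is bounded, $\beta_1$ is linear and $\beta_0$ is a logistic quantile function. Theorems~\ref{t:main}, \ref{t:minimax}(i), \ref{t:as} and \ref{t:clt} therefore apply for all parameter values, including those for which $Y$ has no mean.
\end{remark}

\section{Conclusions and open problems}\label{sec:concl}

Conditional quantile inequality curves and indices can be estimated at the rate $n^{-1/2}$ without trimming, and without assumptions on the density or the tails of the response. Inside the convex hull of the covariate support, ordinary quantile regression achieves this. Monotonicity of the coefficients extends the bound to the whole positive orthant, at the unavoidable cost $\kappa(x)$, if it is enforced as in Definition~\ref{d:biqr}.

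We have not obtained a limit law for the BIQR estimator or optimised the dependence of the constants on $d$. The smoothed quantile loss, which is also proposed in \cite{JPT}, is not treated here.

\section{Appendix}

Let $G_x$ be the distribution function of $Z$ given $\X=x$. For $x\in\mathcal X$, the function $q_x$ is continuous and strictly increasing on $(0,1)$. Hence $G_x$ is continuous and
\begin{equation}\label{e:sign}
\operatorname{sign}(G_x(z)-p)=\operatorname{sign}(z-q_x(p)),\qquad z\in\R,\ p\in(0,1).
\end{equation}
By \emph{reflection} we mean replacing $Z$ by $-Z$, the order $p$ by $1-p$, and all coefficient vectors by their negatives. It exchanges upper and lower bounds.

\subsection{Proof of Theorem \ref{t:main}}

We need four lemmas. The first is the known consequence of the optimality conditions for regression quantiles (compare \cite[Theorem 1]{Duchi}).

\begin{lemma}\label{l:score}
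Fix the sample, and let $b$ minimise $\Pn\rho_p(Z-\X^\top b)$. Then, with $\delta=\Delta_n$,
\begin{equation}\label{e:H}
\bigl|\E\{v^\top\X\,[G_{\X}(\X^\top b)-p]\}\bigr|\le\delta\,\E|v^\top\X|\qquad\text{for all }v\in\R^{d+1}.
\end{equation}
\end{lemma}

\begin{proof}
The vector $g(b')=\Pn\{\X[\ind(Z\le\X^\top b')-p]\}$ is a subgradient of the convex criterion at $b'$. Since $b$ is a minimiser, $v^\top g(b+\tau v)\ge0$ for $\tau>0$. By the definition of $\Delta_n$,
\[
\E\{v^\top\X\,[G_\X(\X^\top(b+\tau v))-p]\}\ge-\Delta_n\E|v^\top\X|.
\]
Let $\tau\downarrow0$, using dominated convergence, and apply the result to $v$ and $-v$.
\end{proof}

\begin{lemma}\label{l:depth}
The function $e$ is bounded away from zero on compact subsets of $\mathcal D$. If $p\in(0,1)$, $b\in\R^{d+1}$ and $\delta>0$ satisfy \eqref{e:H}, then for every $x\in\mathcal D$
\[
q_x\Bigl(p-\frac{2\delta}{e(x)}\Bigr)\le x^\top b\le q_x\Bigl(p+\frac{2\delta}{e(x)}\Bigr).
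\]
\end{lemma}

\begin{proof}
Let $K\subset\mathcal D$ be compact. The unit vectors $v$ with $v^\top x\ge0$ for some $x\in K$ form a compact set, on which $\E(v^\top\X)^+/\E|v^\top\X|$ is continuous. If this ratio vanished, the affine function $y\mapsto v^\top y$ would be nonpositive on $\mathcal D$ and nonnegative at a point of $\mathcal D$, which forces $v=0$. This proves the first claim.

Put $\lambda=2\delta/e(x)>\delta$. By reflection, it suffices to prove the upper bound. Suppose that it fails, so that $p+\lambda<1$ and $x^\top(b-\beta(p+\lambda))>0$. Define
\[
u=G_\X(\X^\top b)-p,\qquad \ell_\tau=\X^\top(b-\beta(p+\tau)),\quad\tau\in\{\delta,\lambda\}.
\]
Then $\ell_\delta\ge\ell_\lambda$, and by \eqref{e:sign} $\ell_\tau$ has the sign of $u-\tau$. Therefore
\[
\ell_\delta\,(u-\delta)\ge(\lambda-\delta)\,\ell_\lambda^+ .
\]
Indeed, the left side is always nonnegative, and $\ell_\lambda>0$ implies $u>\lambda$. On the other hand, \eqref{e:H} with $v=b-\beta(p+\delta)$ gives
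\[
\E[\ell_\delta(u-\delta)]\le\delta\,\E|\ell_\delta|-\delta\,\E\ell_\delta=2\delta\,\E\ell_\delta^-\le2\delta\,\E\ell_\lambda^- .
\]
Thus $(\lambda-\delta)\E\ell_\lambda^+\le2\delta\,\E\ell_\lambda^-$, that is, $(\lambda+\delta)\E\ell_\lambda^+\le2\delta\,\E|\ell_\lambda|$. The vector $b-\beta(p+\lambda)$ is admissible in the definition of $e(x)$, so $\E\ell_\lambda^+\ge e(x)\E|\ell_\lambda|>0$. We obtain $(\lambda+\delta)e(x)\le2\delta=\lambda e(x)$, a contradiction.
\end{proof}

\begin{lemma}\label{l:extra}
Let $b\colon(0,1)\to\R^{d+1}$ have nondecreasing coordinates and be $\eps$-accurate at $a_0,\ldots,a_d$, where $\eps>0$. Then $b$ is $7c_A\kappa(x)\eps$-accurate at every $x\in\mathcal O$.
\end{lemma}

\begin{proof}
Put $a=a_0+\cdots+a_d$, $M=a^\top\beta$, and
\[
L=\|A^{-1}\|_\infty\max_ix_i,\qquad \sigma=\min_ix_i/\|A\|_\infty,\qquad N=\lceil L/\sigma\rceil+1 .
\]
Then $x=\sum_lc_la_l$ with $|c_l|\le L$, and $x\ge\sigma a$. Since $L/\sigma=c_A\kappa(x)\ge1$, we have $2N+1\le7c_A\kappa(x)$. By reflection, it suffices to show that $x^\top b(p)\le q_x(p')$ whenever $p'=p+(2N+1)\eps<1$.

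Divide $[p+\eps,p']$ into $N$ intervals of length $2\eps$. Let $[w-\eps,w+\eps]$ be one on which the increment $\omega$ of $M$ is smallest. Then
\[
M(p')-M(p+\eps)\ge N\omega\ge0 .
\]
By accuracy, $|a_l^\top(b(w)-\beta(w))|\le q_{a_l}(w+\eps)-q_{a_l}(w-\eps)$. Summing over $l$ gives
\begin{equation}\label{e:ex1}
|x^\top(b(w)-\beta(w))|\le L\omega .
\end{equation}
Accuracy also gives $a^\top b(w)\ge M(w-\eps)$ and $a^\top b(p)\le M(p+\eps)$. The vectors $\beta(p')-\beta(w)$ and $b(w)-b(p)$ are nonnegative, so
\begin{align*}
&x^\top(\beta(p')-\beta(w))+x^\top(b(w)-b(p))\\
&\qquad\ge\sigma\,[M(p')-M(w+\eps)+M(w-\eps)-M(p+\eps)]\ge\sigma(N-1)\omega\ge L\omega .
\end{align*}
Together with \eqref{e:ex1}, this yields $x^\top\beta(p')-x^\top b(p)\ge0$.
\end{proof}

\begin{lemma}\label{l:curve}
Let $x\in\mathcal X$, $Q=Q_x$ and
\[
g_\eps(p)=r\bigl(Q(s+\eps),Q(t-\eps)\bigr)-r\bigl(Q(s-\eps),Q(t+\eps)\bigr).
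\]
If $b$ is $\eps$-accurate at $x$, then $|qZ(p;\psi^{-1}(x^\top b))-qZ(p;Q)|\le g_\eps(p)$ for all $p\in(0,1)$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item $\int_0^1g_\eps(p)\,dp\le12\eps$;
\item $\sup_pg_\eps(p)\to0$ as $\eps\to0$;
\item if $Q$ is absolutely continuous on compact subintervals of $(0,1)$, then the functions $g_\eps/\eps$, $0<\eps<1/4$, are uniformly integrable on $(0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim holds because $r$ is nondecreasing in its first argument and nonincreasing in the second.

(a) The functions $\phi_1=\min\{1,Q/Q(\frac12)\}$ and $\phi_2=\min\{1,Q(\frac12)/Q\}$ are monotone maps from $\R$ to $[0,1]$. Outside a set of $p$ of length at most $4\eps$, we have $s+\eps\le\frac12\le t-\eps$, and then
\begin{align*}
g_\eps(p)&=\phi_1(s+\eps)\phi_2(t-\eps)-\phi_1(s-\eps)\phi_2(t+\eps)\\
&\le[\phi_1(s+\eps)-\phi_1(s-\eps)]+[\phi_2(t-\eps)-\phi_2(t+\eps)].
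\end{align*}
Any monotone $\phi\colon\R\to[0,1]$ satisfies $\int_\R|\phi(z+\eps)-\phi(z-\eps)|\,dz\le2\eps$. So each bracket has integral at most $4\eps$ with respect to $p$. On the exceptional set we use $g_\eps\le1$.

(b) Since $Q(0+)=0$ and $Q(1-)=\infty$, the map $Q\colon\R\to[0,\infty]$ is continuous. Hence $(s',t')\mapsto r(Q(s'),Q(t'))$ is uniformly continuous on $[-\frac14,\frac34]\times[\frac14,\frac54]$.

(c) For $\eps<1/4$,
\[
g_\eps(p)\le\frac{Q(s+\eps)-Q(s-\eps)}{Q(\frac14)}+Q(\tfrac12)\Bigl[\frac1{Q(t-\eps)}-\frac1{Q(t+\eps)}\Bigr].
\]
The functions $Q$ on $(-\infty,\frac34]$ and $1/Q$ on $[\frac14,\infty)$ are bounded, monotone and continuous. They are thus absolutely continuous on these half-lines, with integrable derivatives. After division by $2\eps$, the two increments above are averages of translates of fixed integrable functions. Such averages are uniformly integrable.
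\end{proof}

\noindent\textbf{Proof of Theorem \ref{t:main}.}
(i) We have $\Delta_n>0$, because $Z$ has a continuous law. By Lemmas~\ref{l:score} and~\ref{l:depth},
\begin{equation}\label{e:grid}
q_x\bigl(p_j-2\Delta_n/e(x)\bigr)\le x^\top\hat\beta(p_j)\le q_x\bigl(p_j+2\Delta_n/e(x)\bigr)
\end{equation}
for all $j$ and $x\in\mathcal D$. Each $\hat\beta(p)$ is a convex combination of values $\hat\beta(p_j)$ with $|p_j-p|\le1/m$, which proves (i).

(ii) Let $\eps_0=\max_l2\Delta_n/e(a_l)$ and $k=\lceil m\eps_0\rceil$. By \eqref{e:grid},
\[
a_l^\top\hat\beta(p_{j-k})\le a_l^\top\beta(p_j)\le a_l^\top\hat\beta(p_{j+k}),
\]
each inequality holding when its index belongs to the grid. Thus $(\beta(p_j))_j\in\mathcal B_k$, and $\hat k/m\le\eps_0+1/m$. If $j+\hat k\le m-1$, then
\[
a_l^\top\check\beta(p_j)\le a_l^\top\hat\beta(p_{j+\hat k})\le q_{a_l}(p_j+2\eps_0+1/m).
\]
Otherwise the last quantity equals $\infty$ and bounds $a_l^\top\check\beta(p_j)$ trivially. The lower bound is symmetric. After interpolation, $\check\beta$ is nondecreasing and $(2\eps_0+2/m)$-accurate at each $a_l$. Lemma~\ref{l:extra} now gives (ii).

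(iii) This follows from (i), (ii) and Lemma~\ref{l:curve}(a).

(iv) The expression inside the absolute value in $\Delta_n$ is affine in $p$, so we may take $p\in\{0,1\}$. Up to sign, the bracket is then the indicator of a half-space $H$ in the variables $(X_1,\ldots,X_d,Z)$. The supremum may be restricted to rational $b$ and $v$, by approximating $b$ from above, so it is measurable.

Half-spaces of $\R^{d+1}$ have Vapnik--Chervonenkis dimension $d+2$. We use the following standard consequences for a fixed function $\xi$ of $\X$ (see \cite[Theorems 2.4.3, 2.6.4 and 2.14.1]{VW}). If $\E|\xi|<\infty$, then $S_n(\xi):=\sup_H|(\Pn-\E)\xi\ind_H|\to0$ almost surely. Also, $\E S_n(\xi)^2\le C_0^2(d+1)\E\xi^2/n$ with an absolute constant $C_0$.

Since $\Delta_n\le\gamma^{-1}\sum_iS_n(X_i)$, we get $\Delta_n\to0$ almost surely. If $\E\|\X\|^2<\infty$, let $\xi_0,\ldots,\xi_d$ be the coordinates of $(\E\X\X^\top)^{-1/2}\X$. Then $\E\xi_i^2=1$, and the Cauchy--Schwarz inequality gives $\Delta_n^2\le\varrho^2\sum_iS_n(\xi_i)^2$. This proves the bound on $\E\Delta_n$. In the bounded case, changing one observation changes $\Delta_n$ by at most $2B/n$, and the last claim is the bounded differences inequality. \qed

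\subsection{Proof of Theorem \ref{t:minimax}}

Part (i) follows from Theorem~\ref{t:main}(iii) and (iv), since the index and its estimator lie in $[0,1]$.

For (ii) we use Le Cam's two-point method. Let $x_i$ and $x_j$ be a largest and a smallest coordinate of $x$, and let $\tau=\min\{1,\kappa(x)/\sqrt n\}$. With $\Phi$ the standard normal distribution function, consider the two models
\[
q^{(0)}_y(p)=\frac{y_j}{x_j}\,\Phi^{-1}(p),\qquad
q^{(1)}_y(p)=\Bigl(\frac{y_j}{x_j}+\tau\frac{y_i}{x_i}\Bigr)\Phi^{-1}(p),\qquad y\in\mathcal O .
\]
Both are of the form \eqref{e:model}. At $y=x$, the standard deviations of $Z$ are $1$ and $1+\tau$. Putting $D(p)=\Phi^{-1}(t)-\Phi^{-1}(s)>0$, we see that the two indices differ by
\[
\int_0^1\bigl[\exp(-D)-\exp(-(1+\tau)D)\bigr]dp\ge c_1\tau,\qquad c_1=\int_0^1D\exp(-2D)\,dp>0 .
\]

Given $\X$, the ratio of the two standard deviations is $1+\zeta$, where $\zeta=\tau X_i/(\kappa(x)X_j)$. The Kullback--Leibler divergence of the first conditional law with respect to the second equals
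\[
\log(1+\zeta)+\frac1{2(1+\zeta)^2}-\frac12\le\zeta^2 .
\]
So the divergence between the laws $P_0$ and $P_1$ of the sample is at most $n\E\zeta^2\le K:=\max_{i',j'}\E(X_{i'}/X_{j'})^2$. By the Bretagnolle--Huber inequality \cite[Lemma 2.6]{Ts}, $\int\min(dP_0,dP_1)\ge\frac12\exp(-K)$. The sum of the two risks of $T$ is therefore at least $\frac12c_1\tau\exp(-K)$. \qed

\subsection{Proof of Theorem \ref{t:as}}

We work on the event of probability one on which $\Delta_n\to0$ and the laws of large numbers used below hold.

(i) By Theorem~\ref{t:main}, $\hat\beta$ and $\check\beta$ are $o(1)$-accurate at $a_0,\ldots,a_d$. Since $\beta$ is continuous and $A$ is invertible, both converge to $\beta$ locally uniformly.

Consider $\tilde\beta$, with $\E|Z|<\infty$. Subtracting $\X^\top\beta(\frac12)$ from $Z$ shifts $\beta$, $\hat\beta$ and $\tilde\beta$ by the same vector and preserves \eqref{e:grid}. So we may assume $\beta(\frac12)=0$. Then $\beta\le0$ on $(0,\frac12]$ and $\beta\ge0$ on $[\frac12,1)$, whence $\E|Z|=\sum_i\E X_i\int_0^1|\beta_i|$. As $\E X_i>0$, each $\beta_i$ is integrable. We first show that
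\begin{equation}\label{e:l1}
\frac1m\sum_{j=1}^{m-1}\|\hat\beta(p_j)-\beta(p_j)\|\to0 .
\end{equation}

Put $\bar\X=\Pn\X$ and $\bar Z=\Pn Z$. Take a closed ball in $\mathcal D$ with centre $\E\X$ and radius $2R$. For large $n$, it contains the ball with centre $\bar\X$ and radius $R$. By \eqref{e:grid}, for large $n$ and all $p_j\le\frac14$, the affine function $y\mapsto y^\top\hat\beta(p_j)$ is nonpositive on these balls. Its gradient thus has norm at most $-\bar\X^\top\hat\beta(p_j)/R$. Since $\bar\X$ is bounded, there is a constant $C$ such that
\begin{equation}\label{e:cone}
\|\hat\beta(p_j)\|\le-C\,\bar\X^\top\hat\beta(p_j),\qquad p_j\le\tfrac14 .
\end{equation}

Let $V_j=\Pn\rho_{p_j}(Z-\X^\top\hat\beta(p_j))$ and $V_0=0$. Note that $\rho_p(z)=pz+z^-$. Evaluating the criterion of order $p_{j-1}$ at $\hat\beta(p_j)$, we get
\[
V_{j-1}\le V_j-\frac1m\bigl(\bar Z-\bar\X^\top\hat\beta(p_j)\bigr).
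\]
Comparison with the constant fit $-K$, where $K$ is a positive integer, gives $V_j\le p_j(\bar Z+K)+\Pn(Z+K)^-$. Summing the displayed inequalities and using \eqref{e:cone}, we obtain, for $\eta\le\frac14$,
\[
\frac1m\sum_{p_j\le\eta}\|\hat\beta(p_j)\|\le C\bigl[\eta K+\Pn(Z+K)^-\bigr]\longrightarrow C\bigl[\eta K+\E(Z+K)^-\bigr].
\]
The limit is made arbitrarily small by taking first $K$ large and then $\eta$ small. By monotonicity, $m^{-1}\sum_{p_j\le\eta}\|\beta(p_j)\|\le\int_0^\eta\|\beta\|$, which is also small. The orders $p_j\ge1-\eta$ are handled by reflection, and the remaining ones by the locally uniform convergence of $\hat\beta$. This proves \eqref{e:l1}.

The isotonic regression operator $\Pi$ preserves order and sums, and fixes nondecreasing sequences \cite[Chapter 1]{RWD}. By the argument of \cite{CT}, for any sequence $y$ and any nondecreasing sequence $y'$,
\[
\sum_j(\Pi y-y')_j^+\le\sum_j(\Pi(y\vee y')-y')_j=\sum_j(y-y')_j^+ ,
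\]
and similarly for negative parts. Hence \eqref{e:l1} also holds for $\tilde\beta$.

Fix $\eta,c>0$. Choose $\tau\in(0,\eta/2)$ so that $\beta_i$ varies by at most $c/2$ on subintervals of $[\eta/2,1-\eta/2]$ of length $\tau$. If $\tilde\beta_i(p)>\beta_i(p)+c$ for some $p\in[\eta,1-\eta]$, then $\tilde\beta_i-\beta_i>c/2$ on $[p,p+\tau]$, by monotonicity. The mean error on the grid is then at least $(\tau-1/m)c/2$, which is impossible for large $m$ and $n$. Negative errors are excluded in the same way, so $\tilde\beta\to\beta$ locally uniformly.

For all three estimators, the claims on quantiles and curves follow from the continuity of $\psi^{-1}$ and of $r$ on $(0,\infty)^2$.

(ii) Apply the bounded convergence theorem to the curves.

(iii) By Lemma~\ref{l:curve}(b), it suffices to show that, for each $\eps\in(0,1)$, $\beta^*$ is eventually $\eps$-accurate at $x$. For $\hat\beta$ this follows from Theorem~\ref{t:main}(i). For the other two estimators, part (i) and the strict monotonicity of $q_x$ give, eventually,
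\[
q_x(p-\eps/2)\le x^\top\beta^*(p)\le q_x(p+\eps/2),\qquad p\in[\eps/2,1-\eps/2].
\]
For $p<\eps/2$ we have $q_x(p-\eps)=-\infty$ and $x^\top\beta^*(p)\le x^\top\beta^*(\eps/2)\le q_x(p+\eps)$. The case $p>1-\eps/2$ is symmetric. \qed

\subsection{Proof of Theorem \ref{t:fail}}

Divide the sample into groups $0$ and $1$ according to the value of $X_1$, and let $n_0,n_1$ be their sizes. When both groups are nonempty, $\hat\beta_0(p_j)$ and $\hat\beta_0(p_j)+\hat\beta_1(p_j)$ are sample quantiles of order $p_j$ in groups $0$ and $1$. Put $S_{n,k}=\sum_{l\le n,\,l\ne k}Y_l$. We claim that
\begin{equation}\label{e:outlier}
X_{k1}=0,\quad Y_k>4S_{n,k},\quad n_1\ge n/3
\qquad\Longrightarrow\qquad\sup_p\tilde\beta_1(p)\le-S_{n,k}/n ,
\end{equation}
where $X_{k1}$ is the covariate of the $k$th observation.

Indeed, the quantile of order $j/n$ in group $1$ is at most the order statistic of that group with index $\lfloor n_1j/n\rfloor+1$. Each index occurs for at most three values of $j$, so these quantiles sum to at most $3S_{n,k}$. The quantiles in group $0$ are positive. The last of them is the group maximum $Y_k$, because $n_0(1-1/n)>n_0-1$. Hence, for every $j_0$,
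\[
\sum_{j=j_0}^{n-1}\hat\beta_1(p_j)\le3S_{n,k}-Y_k<-S_{n,k}.
\]
The largest value of an isotonic fit is the mean of the data over its last block. This proves \eqref{e:outlier}.

(i) Let $S_n=Y_1+\cdots+Y_n$. Almost surely, $Y_n>4S_{n-1}$ infinitely often. This fact is due to Kesten \cite{Ke}, and we include a proof. Put $\mu(y)=\E\min(Y,y)$, let $\pi_n=P(Y_n>4S_{n-1}\mid S_{n-1})$, and let
\[
\xi_n=\pi_n\min(Y_n,4S_{n-1})/\mu(4S_{n-1}),\qquad n\ge2 .
\]
Then $\xi_n\ge0$ has conditional mean $\pi_n$ given the past. On the event that $Y_n\le4S_{n-1}$ eventually, the conditional Borel--Cantelli lemma gives $\sum\pi_n<\infty$, and hence $\sum\xi_n<\infty$, almost surely. The function $\mu$ is concave with $\mu'(y)=P(Y>y)$, so on this event
\[
\log\mu(4S_n)-\log\mu(4S_{n-1})\le4\xi_n
\]
for large $n$. But $\mu(4S_n)\to\E Y=\infty$, so the event has probability zero.

The covariates are independent of the responses, so $X_{n1}=0$ for infinitely many of the $n$ with $Y_n>4S_{n-1}$. Since $n_1/n\to1/2$ and $S_{n-1}/n\to\infty$, part (i) follows from \eqref{e:outlier} with $k=n$.

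(ii) The variables $n^{-1/\alpha}S_{n,k}$ converge in distribution to a positive stable law. So there is $K$ such that, for large $n$, the event
\[
K^{-1}\le n^{-1/\alpha}S_{n,k}\le K,\qquad\sum_{l\le n,\,l\ne k}X_{l1}\ge n/3
\]
has probability at least $1/2$. Intersect it with the independent event $\{X_{k1}=0,\ Y_k>4Kn^{1/\alpha}\}$. The intersections for $k=1,\ldots,n$ are disjoint, since on the $k$th one $Y_k$ is the strict sample maximum. Their union has probability at least $\frac n4(1+4Kn^{1/\alpha})^{-\alpha}$, which tends to $\frac14(4K)^{-\alpha}$. On this union, \eqref{e:outlier} gives the claim with $c=1/K$. \qed

\subsection{Proof of Theorem \ref{t:clt}}

The variables $U_k=G_{\X_k}(Z_k)$ are uniform on $(0,1)$ and independent of $\X_k$. Put
\[
W_n(p)=n^{-1/2}\sum_{k=1}^n\X_k[p-\ind(U_k\le p)].
\]
By Donsker's theorem for Vapnik--Chervonenkis classes with a square integrable envelope \cite[Theorems 2.5.2 and 2.6.7]{VW}, $W_n\to W$ in distribution in the supremum norm.

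Call $p$ \emph{regular} if $\beta$ and $Q_x$ are differentiable at $p$ and the second expectation in (B3) is finite. Almost all $p$ are regular. For such $p$, $\X^\top\beta'(p)>0$ almost surely, and $x^\top\beta'(p)>0$ because $x\in\mathcal O$. By the Cauchy--Schwarz inequality,
\[
\gamma^2\|v\|^2\le v^\top J(p)v\cdot\E\X^\top\beta'(p)\le v^\top J(p)v\cdot x^\top\beta'(p)\max_i\frac{\E X_i}{x_i}.
\]
So $J(p)$ is positive definite, and $\|h_x(p)\|\le C Q_x'(p)/Q_x(p)$ with $C$ not depending on $p$. Consequently,
\begin{equation}\label{e:op}
|(\mathcal L_xw)(p)|\le f(p)\sup\|w\|,\qquad
f(p)=C\Bigl[\frac{Q_x'(s)}{Q_x(\frac12)}+\frac{Q_x(\frac12)\,Q_x'(t)}{Q_x(t)^2}\Bigr],
\end{equation}
and $\int_0^1f\le4C$. Thus $\mathcal L_x$ is a bounded linear map into $L^1(0,1)$, and $\mathcal L_xW_n\to\mathcal L_xW$ in distribution.

The next lemma is proved by the usual convexity method (see \cite{HP} and \cite{Kn}).

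\begin{lemma}\label{l:bahadur}
If $p$ is regular, then $\sqrt n(\hat\beta(p)-\beta(p))=J(p)^{-1}W_n(p)+o_P(1)$.
\end{lemma}

\begin{proof}
Let $p^{(n)}$ be either of the grid points adjacent to $p$, and let $R_k=Z_k-\X_k^\top\beta(p)$. The vector $\sqrt n(\hat\beta(p^{(n)})-\beta(p))$ minimises the convex function
\begin{align*}
\Gamma_n(v)&=\sum_k\bigl[\rho_{p^{(n)}}(R_k-n^{-1/2}\X_k^\top v)-\rho_{p^{(n)}}(R_k)\bigr]\\
&=-v^\top W_n(p)-\sqrt n\,(p^{(n)}-p)\,v^\top\Pn\X+\sum_k\xi_{nk},
\end{align*}
where $\xi_{nk}=\int_0^{\X_k^\top v/\sqrt n}[\ind(R_k\le z)-\ind(R_k\le0)]\,dz$. The middle term is $o_P(1)$, since $\sqrt n/m\to0$. The variance of the last term is at most $\E[(\X_1^\top v)^2\ind(\sqrt n|R_1|\le|\X_1^\top v|)]$, which tends to zero. Its mean is
\begin{equation}\label{e:mean}
\E\int_0^{\X^\top v}\sqrt n\,\bigl[G_\X(q_\X(p)+z/\sqrt n)-p\bigr]dz .
\end{equation}

The integrand tends to $z/\X^\top\beta'(p)$. To dominate it, note that differentiability at $p$ and monotonicity give $c>0$ with $|\beta_i(p')-\beta_i(p)|\ge c\,\beta_i'(p)|p'-p|$ for all $i$ and all $p'\in(0,1)$. These increments have a common sign and $\X\ge0$, so $|q_\X(p')-q_\X(p)|\ge c\,\X^\top\beta'(p)|p'-p|$. The integrand in \eqref{e:mean} is thus bounded in absolute value by $|z|/(c\,\X^\top\beta'(p))$. By (B3) and dominated convergence, \eqref{e:mean} tends to $\frac12v^\top J(p)v$.

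Hence $\Gamma_n(v)=\frac12v^\top J(p)v-v^\top W_n(p)+o_P(1)$ for each $v$. For convex functions with such an expansion, where $J(p)$ is positive definite and $W_n(p)=O_P(1)$, the minimiser equals $J(p)^{-1}W_n(p)+o_P(1)$ \cite[Basic Corollary]{HP}. This holds for both adjacent grid points, and so for the interpolated value.
\end{proof}

It remains to show that $\int_0^1T_n(p)\,dp\to0$ in probability, where
\[
T_n(p)=\bigl|\sqrt n\,[qZ(p;\hat Q_x)-qZ(p;Q_x)]-(\mathcal L_xW_n)(p)\bigr|.
\]
As in \cite[Proposition 3]{CFG}, we combine pointwise convergence with uniform integrability. Here the latter comes from Theorem~\ref{t:main}.

If $p$ is regular, then $\psi^{-1}=Q_x\circ G_x$ has derivative $Q_x'(p)/x^\top\beta'(p)$ at $q_x(p)$. For almost all $p$, both $s$ and $t$ are regular, and $Q_x(s)<Q_x(t)$. Lemma~\ref{l:bahadur} and the delta method then give $T_n(p)\to0$ in probability.

Fix $K$ and let $\Omega_n=\{\sqrt n\,\hat\eps(x)\le K,\ \sup\|W_n\|\le K\}$. By Theorem~\ref{t:main}(i), Lemma~\ref{l:curve} and \eqref{e:op},
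\[
T_n(p)\,\ind_{\Omega_n}\le\sqrt n\,g_{K/\sqrt n}(p)+Kf(p).
\]
The right side is nonrandom and uniformly integrable by Lemma~\ref{l:curve}(c). The left side tends to zero in the measure $dP\otimes dp$. By Vitali's theorem, $\E[\ind_{\Omega_n}\int_0^1T_n]\to0$. Finally, Theorem~\ref{t:main}(iv) and the convergence of $W_n$ show that $\liminf_nP(\Omega_n)\to1$ as $K\to\infty$. This proves the convergence in $L^1(0,1)$, and the claim on the index follows by integration. \qed

\end{document}
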